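# A SQUARE-ROOT EXPONENT FOR MULTIPLE-COST-ROW LINEAR PROGRAMMING WITH REAL DATA AND A FIXED NUMBER OF CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Branch and bound methods for concave quadratic minimization solve many linear programs that differ only in the costs and bounds of the nonlinear variables. We study how much work these programs can share when the number $m$ of constraints and the number of nonlinear variables are fixed, and the number $k$ of linear variables is large. After $O(k^{3/2})$ preprocessing, known methods solve each program in time $k^{1-\Theta(1/m)}$. We obtain expected time $O(k^{1-c/(\sqrt m\,\ln^{50}m)})$, where $c>0$ is absolute. The data are arbitrary real numbers, and time counts arithmetic operations and comparisons. The main step is a theorem on sparse incidence relations between points and halfspaces, whose exponent is optimal up to the logarithmic factor. It also improves, in the same way, the bounds for farthest pairs, bichromatic closest pairs and the Zarankiewicz problem for halfspaces. All these results concern fixed dimension, and they improve the earlier exponents only when that dimension is very large.

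*Key words*: Concave quadratic programming, multiple-cost-row linear programs, halfspace emptiness, incidences.

## 1. Introduction

Our starting point is the separable concave problem

$$(\mathrm{SQ})\qquad \min_{(x,y)\in\Omega}\ \sum_{i=1}^n\big(c_ix_i-\tfrac12\lambda_ix_i^2\big)+h^ty ,$$

where $\lambda_i>0$, $x\in\mathbb R^n$, $y\in\mathbb R^k$, and $\Omega=\{(x,y)\ge0:A_1x+A_2y\le b\}$ is a nonempty polytope with $m$ rows. Phillips and Rosen (1988) treat the case of large $k$ by solving many problems of the form

$$(\mathrm{MCR})\qquad \min\{\bar c^{\,t}x+h^ty:(x,y)\in\Omega,\ \underline x\le x\le\bar x\},$$

in which only $\bar c,\underline x,\bar x$ vary. They attribute much of the speed of their method to this multiple-cost-row structure, since each new program needed few pivots in their experiments. This paper asks how large a saving can be guaranteed in the worst case.

Fix $m$ and $n$. One program takes time $O(k)$ (Megiddo, 1984). To do better we must *price* the $k$ columns, that is, find a negative reduced cost or show that there is none, without reading them all. This is the halfspace emptiness problem.

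With about $k^{1+\theta}$ preprocessing, the structures of Matoušek (1992, 1993) and Chan (1996) solve each program in time about $k^{1-(1+\theta)/\lfloor m/2\rfloor}$. A saving of order $1/d$ in the exponent likewise appears for bichromatic closest pairs and farthest pairs in $\mathbb R^d$ (Agarwal et al., 1991), and for incidences between points and halfspaces (Chan and Har-Peled, 2023).

Saha, Xu and Ye (2026) show that, under the strong exponential time hypothesis, the saving for farthest pairs must tend to zero as $d$ grows. The lower bounds of Erickson (2000) and Afshani (2012), proved in restricted models, leave room for a saving of order $1/\sqrt d$.

We show that this larger saving is attained, up to a power of $\ln d$. For a sufficiently large absolute constant $d_0$, put

$$\beta(d)=1\big/\big\lceil\sqrt d\,\ln^{50}d\big\rceil\quad(d\ge d_0),\qquad \beta(d)=\beta(d_0)\quad(d<d_0).$$

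For fixed $m,n$ and $0<\theta\le\frac12$, we solve each instance of MCR in expected time $O(k^{1-\theta\beta(m+1)/2})$ after $O(k^{1+\theta})$ preprocessing. The model is the real RAM. Nothing is assumed about the size, precision or distribution of the data. The hidden constants depend on $m,n,\theta$ and are far too large for practical use.

Several ingredients have earlier sources.

- Rectangles of measure $2^{-\tilde O(\sqrt d)}$ in matrices of rank $d$ appear in Lovett (2016), Rothvoss (2014) and Hunter et al. (2024), under integrality or boundedness assumptions.
- Alman, Patel and Servedio (2026) combine Forster's transform with Gaussian sampling to find a region of such measure on which an unknown halfspace is nearly constant. Their region may have either sign. Here every occurrence of the rare sign has to be covered.
- Extremal rectangles are a standard density increment device; see Kelley, Lovett and Meka (2024).
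- Section 3 is inspired by the use of third moments and entropy-efficient decompositions in Eldan (2013, 2020).
- Counting sets by weight before sampling them, as in Section 5, follows Karger (1999).

Section 2 states the rectangle theorem (Theorem 1). Sections 3 and 4 develop the probabilistic tools. Section 5 shows that suitably scaled vectors lie near a few subspaces of dimension about $\sqrt d$, and Section 6 treats the vectors near one such subspace. Section 7 completes the proof and shows that the exponent is nearly optimal (Theorem 2). The algorithms are given in Sections 8 and 9 (Theorems 3 and 4).

## 2. Rectangles and kernels

The notation of Sections 2–8 is independent of that of SQ. Let $X$ and $A$ be finite families of vectors in $\mathbb R^d$, with probability distributions $\mu$ and $\nu$ of full support. A pair $(x,a)$ is *negative* if $\langle x,a\rangle<0$. A *rectangle* is a nonempty set $R=S\times T\subseteq X\times A$. Its area is $|R|=\mu(S)\nu(T)$, and its *density* is the fraction of that area occupied by negative pairs.

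**Theorem 1.** *For every $d$ there is $p=p(d)>0$ with the following property. For all $X,A,\mu,\nu$ and every probability distribution $\pi$ on the negative pairs, each rectangle maximizing $\pi(R)/|R|^{1-\beta(d)}$ has density at least $p$.*

The maximum is at least one, since $X\times A$ is a rectangle. By adding zero coordinates we may assume $d\ge d_0$. Write $\beta=\beta(d)$, and condition $\pi,\mu,\nu$ on a maximizing rectangle. Then

$$\pi(R)\le|R|^{1-\beta}\quad\text{for every rectangle }R.\tag{1}$$

We suppose that the negative pairs have area less than $p$ and derive a contradiction.

A *kernel* is a function $\kappa=\sum_Rc_R1_R$ with $c_R\ge0$. Its *cost* is the least possible value of $\sum c_R$. Cost is subadditive and submultiplicative. By decomposition into level sets, a product $h(x)g(a)$ of nonnegative functions has cost at most $\max h\cdot\max g$. Writing $E$ for expectation under $\mu\times\nu$, we get from (1) and Hölder's inequality

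$$E_\pi\kappa\le\operatorname{cost}(\kappa)^\beta\,(E\kappa)^{1-\beta}.\tag{2}$$

We now normalize the vectors. Append a coordinate equal to $1$ to each $x$, and a tiny positive coordinate to each $a$. This keeps the negative pairs and removes all zero inner products. Next split each $a$ into many slightly perturbed copies in general position, dividing its mass under $\nu$ and $\pi$ equally. A new rectangle corresponds to an old kernel of cost at most one, so (1) persists by (2).

Rename the new dimension $d$. Every proper nonzero subspace $V$ now has $\nu(V)<\dim V/d$. Under this condition an invertible linear map, followed by scaling each vector to unit length, makes $\nu$ isotropic (Barthe, 1998; see also Forster, 2002). We apply the inverse transpose to $X$, and so may assume

$$|a|=1,\qquad E\,aa^t=I/d .$$

Put $\Lambda=\ln d$, so that $\beta\le2d^{-1/2}\Lambda^{-50}$. Until Theorem 1 is proved, constants in $O(\cdot)$ are absolute, $d$ is large, and $p$ is sufficiently small in terms of $d$. We write $E[Z;G]$ for $E[Z1_G]$.

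## 3. Rigid distributions

Let $v$ be a random vector with covariance $\Gamma$, and let $\xi=v-Ev$. We call its distribution *$s$-rigid* if, for all symmetric $H$ and all vectors $\theta$,

$$\operatorname{Var}\big(\xi^tH\xi+2\langle\theta,\xi\rangle\big)\le\big(\operatorname{tr}(H\Gamma H)+2|\theta|^2\big)/s .$$

In particular,

$$\Gamma\preceq I/(2s),\qquad E\langle\theta,\xi\rangle^4\le(\theta^t\Gamma\theta)^2+|\theta|^2\,\theta^t\Gamma\theta/s.\tag{3}$$

**Lemma 1.** *Let $\rho$ be a finitely supported distribution on the unit ball of $\mathbb R^d$, and let $s\ge1$. There is an $s$-rigid distribution $\rho'\le(e^2d)^s\rho$.*

**Proof.** Let $\psi(\Gamma)=\operatorname{tr}(2\Gamma-\Gamma\ln\Gamma)$. When $\operatorname{tr}\Gamma\le1$ we have $0\le\psi\le2+\Lambda$. Choose $\rho'$ to minimize

$$s\,\psi(\operatorname{Cov}\rho')+E_{\rho'}\ln(\rho'/\rho).$$

The minimum is at most $s(2+\Lambda)$. We work in the affine hull of the support of $\rho'$, where its covariance $\Gamma$ is positive definite. For a function $h$ of mean zero, the distribution $(1+\epsilon h)\rho'$ has covariance $\Gamma+\epsilon U-\epsilon^2gg^t$, where $U=E\,h\xi\xi^t$ and $g=E\,h\xi$.

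The first order condition says that $s\,\xi^t(I-\ln\Gamma)\xi+\ln(\rho'/\rho)$ is constant on the support. Averaging shows that the constant is at most $s(2+\Lambda)$. The first summand is nonnegative, so $\rho'\le(e^2d)^s\rho$.

Diagonalize $\Gamma$, with eigenvalues $\gamma_i$. The second order condition is

$$\frac{Eh^2}s\ \ge\ \sum_{i,j}U_{ij}^2\frac{\ln\gamma_i-\ln\gamma_j}{\gamma_i-\gamma_j}+2g^t(I-\ln\Gamma)g\ \ge\ \sum_{i,j}\frac{2U_{ij}^2}{\gamma_i+\gamma_j}+2|g|^2 ,$$

where the quotient means $1/\gamma_i$ if $\gamma_i=\gamma_j$. Let $h$ be $\xi^tH\xi+2\langle\theta,\xi\rangle$ minus its mean. By Cauchy–Schwarz,

$$Eh^2=\operatorname{tr}(HU)+2\langle\theta,g\rangle\le\big(\operatorname{tr}(H\Gamma H)+2|\theta|^2\big)^{1/2}(Eh^2/s)^{1/2}.\qquad\square$$

The inner product of two independent rigid vectors has small skewness, even after some of their values are discarded.

**Lemma 2.** *Let $\xi$ and $\alpha$ be centered vectors in $\mathbb R^d$ that are $u$-rigid and $s$-rigid, where $u,s\ge\frac12$. Let their covariances $\Gamma,\Gamma'$ have trace at most $2$. Let $w,w'\in\{0,1\}$ be random variables with $(\xi,w)$ independent of $(\alpha,w')$. Suppose that $\xi^t\Gamma'\xi\le\tau^2$ when $w=1$, and $\alpha^t\Gamma\alpha\le\tau^2$ when $w'=1$. Then, with $V=\operatorname{tr}(\Gamma\Gamma')$,*

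$$\big|E\,ww'\langle\xi,\alpha\rangle^3\big|=O\big(\tau V+\Lambda^6V/\sqrt{us}+d^{-9}\big).$$

**Proof.** Let $g=Ew\xi$. Then $gg^t\preceq\Gamma$, so $|g|^2\le1/(2u)$. Let $S$ be the sum of the three placements of $g\otimes\Gamma$ in a tensor of order three, and let $T=Ew\xi^{\otimes3}-S$. Define $g',S',T'$ in the same way from $\alpha$. We have

$$|\langle Ew\xi^{\otimes3},S'\rangle|=3\,\big|E\,w\langle\xi,g'\rangle\,\xi^t\Gamma'\xi\big|\le3\tau V,$$

and the same bound holds with the two vectors exchanged. Since $|\Gamma g'|^2\le V/(2u)$ and $|\Gamma'g|^2\le V/(2s)$, we also have

$$\langle S,S'\rangle=3\langle g,g'\rangle V+6\langle\Gamma g',\Gamma'g\rangle=O(V/\sqrt{us}).$$

It remains to bound $\langle T,T'\rangle$.

Contracting the symmetric tensor $T$ with a vector $v$ and a symmetric matrix $H$ gives

$$T(v,H)=E\big[w\langle v,\xi\rangle(\xi^tH\xi-\operatorname{tr}H\Gamma)\big]-2v^t\Gamma Hg .$$

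By Cauchy–Schwarz and rigidity,

$$T(v,H)^2\le9\,(v^t\Gamma v)\operatorname{tr}(H\Gamma H)/u.\tag{4}$$

The analogous bound holds for $T'$. Thus both tensors have Euclidean norm $O(1)$, and deleting the eigenspaces with eigenvalues below $d^{-20}$ changes $\langle T,T'\rangle$ by $O(d^{-9})$.

Group the remaining eigenvalues of $\Gamma$ and $\Gamma'$ dyadically. This splits $\langle T,T'\rangle$ into $O(\Lambda^6)$ terms $\langle P_1P_2P_3T,\,Q_1Q_2Q_3T'\rangle$. Here $P_i$ and $Q_i$ act on slot $i$, and project onto the eigenvalues in $(\gamma_i/2,\gamma_i]$ and $(\gamma_i'/2,\gamma_i']$ respectively. Note that $\operatorname{tr}(P_iQ_i)\le4V/(\gamma_i\gamma_i')$.

In each term the slots can be named $i,j,l$ so that $\gamma_j\ge\gamma_l$ and $\gamma'_i\ge\gamma'_l$. Indeed, suppose $\gamma_1\le\gamma_2\le\gamma_3$. Take $l=1$ unless $\gamma_1'$ is strictly the largest of the $\gamma'$. In that case take $(i,j,l)=(1,3,2)$.

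The term equals $\langle Q_iP_1P_2P_3T,\ P_jQ_1Q_2Q_3T'\rangle$. Apply (4) to the vectors $P_iv$, with $v$ running through an orthonormal basis of the range of $Q_i$. This gives

$$|Q_iP_1P_2P_3T|^2\le\frac9u\,\gamma_i\gamma_j\operatorname{tr}(P_iQ_i)\le\frac{36V\gamma_j}{u\gamma_i'} .$$

Likewise $|P_jQ_1Q_2Q_3T'|^2\le36V\gamma_i'/(s\gamma_j)$. Each term is therefore at most $36V/\sqrt{us}$ in absolute value. □

## 4. Exposed sets

For each power of two $s\in[1,d^2]$ we write $\nu$ as a mixture of $s$-rigid distributions. Apply Lemma 1 to the normalized remainder of $\nu$, subtract the largest possible multiple of the result, and repeat. Each step shrinks the support of the remainder, so we obtain a finite sum $\nu=\sum_wp_w\nu_w$. Except for final components of total mass at most $d^{-2}$,

$$\nu_w\le d^2(e^2d)^s\,\nu .\tag{5}$$

Let $W_s$ be the random index of the component from which $a$ is drawn. We say that the index $w$ *exposes* a set $F\subseteq A$ if $\nu_w(F)\ge\Lambda^{-8}$. For $G\subseteq F$ define

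$$\omega_F(G)=\sum_s\frac1s\Pr\{a\in G,\ W_s\text{ exposes }F\}.$$

This is additive in $G$. The number $\omega_F(F)$ is the *weight* of $F$. It is monotone in $F$.

**Lemma 3.** *If $0\preceq P\preceq I$ and $G\subseteq F$, then*

$$E[a^tPa;G]\le O(\Lambda^{-7})(1+\operatorname{tr}P)/d+\Lambda^8\omega_F(G).$$

**Proof.** Let $q=a^tPa\le1$, and let $I_s$ be the event $\Lambda^8/(2s)<q\le\Lambda^8/s$. Values of $q$ in none of these ranges contribute at most $\Lambda^8/d^2$. The parts of the events $G\cap I_s$ on which $W_s$ exposes $F$ contribute at most $\Lambda^8\omega_F(G)$ in total.

Now condition on an index $W_s$ that does not expose $F$, and let $\bar q$ be the conditional mean of $q$. Rigidity gives $\operatorname{Var}q\le2\bar q/s$. The part of $G$ where $q\le2\bar q$ contributes at most $2\Lambda^{-8}\bar q$. On the part of $I_s$ where $q>2\bar q$, we have $q\le8s\Lambda^{-8}(q-\bar q)^2$, so this part contributes at most $16\Lambda^{-8}\bar q$. Finally, $E\bar q=\operatorname{tr}P/d$, and there are $O(\Lambda)$ values of $s$. □

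Call $x$ *good* if $\nu\{a:\langle x,a\rangle<0\}\le d^{-10}$. Define

$$L(x)=\{a:|\langle x,a\rangle|>1\},\qquad L^+(x)=\{a:|\langle x,a\rangle|\ge1\}.$$

The weight of $A$ is at least one, that of the empty set is zero, and no inner product vanishes. We may therefore multiply each $x$ by a positive number so that

$$\text{weight of }L(x)\ \le\ 4/\sqrt d\ <\ \text{weight of }L^+(x).\tag{6}$$

We write $\omega_x$ for $\omega_{L(x)}$.

## 5. Covering the good vectors by tubes

Put $\eta_j=d^{-10j}$, $J=\lceil3\Lambda\rceil$ and $D=1/\eta_{J+2}=e^{O(\Lambda^2)}$. A *tube* is the set of vectors within distance $2D$ of a linear subspace of dimension at most $\Lambda^9\sqrt d$. The scaled vectors may be arbitrarily long. We show that a single tube nevertheless contains many of them.

### 5.1. The coordinates attached to one vector

Fix a good vector $x_0$, and let $A_0=A\setminus L(x_0)$. Lemma 3 with $P=I$ gives $\nu(A_0)\ge\frac12$. Choose $\epsilon>0$ with $\epsilon d|x|^2\le1$ for all $x\in X$. Brouwer's theorem, applied on the set $\{\epsilon I\preceq\Sigma\preceq(\epsilon+1)I\}$, gives a solution of

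$$\Sigma=\epsilon I+E[c(a)^2aa^t;A_0],\qquad c(a)=(1+d^{-3}a^t\Sigma^{-1}a)^{-1/2}.$$

For $a\in A_0$ put $b=c(a)(d\Sigma)^{-1/2}a$. Then

$$|b|\le d,\qquad E[bb^t;A_0]=(I-\epsilon\Sigma^{-1})/d.\tag{7}$$

Since $1-c(a)^2=|b|^2/d^2$, we have $E[1-c(a)^2;A_0]\le d^{-2}$. Hence $\Sigma\succeq E[aa^t;A_0]-d^{-2}I$.

Let $V_0$ be the sum of the eigenspaces of $\Sigma$ with eigenvalues below $1/(2d)$. Each unit vector $v\in V_0$ satisfies $E[\langle v,a\rangle^2;L(x_0)]\ge1/(4d)$. Lemma 3, applied to the projection onto $V_0$, and (6) give $\dim V_0=O(\Lambda^8\sqrt d)$.

Let $K$ equal $(d\Sigma)^{-1/2}$ on $V_0^\perp$ and zero on $V_0$, so that $\|K\|\le\sqrt2$. Write $b=Ka+r$. The vector $r=r(a)$ is the projection of $b$ onto $V_0$ plus $(c(a)-1)Ka$. Hence

$$|r|\le2d,\qquad d\,E[|r|^2;A_0]=O(\Lambda^8\sqrt d).\tag{8}$$

Call a good vector $x$ *near* if $|(d\Sigma)^{1/2}x|\le D$, and *far* otherwise. All near vectors lie in the tube around $V_0$.

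For far $x$, let $\varphi_x$ be the unit vector in the direction of $(d\Sigma)^{1/2}x$. Then $\langle\varphi_x,b\rangle$ has the sign of $\langle x,a\rangle$, and

$$\epsilon\,\varphi_x^t\Sigma^{-1}\varphi_x\le D^{-2},\qquad|\langle\varphi_x,b\rangle|\le1/D\ \text{ for }a\in A_0\setminus L(x).\tag{9}$$

### 5.2. Grouping the far vectors

For $G\subseteq A_0\cap L(x)$ define

$$\ell_x(G)=d\,\omega_x(G)+d\,E[|r|^2;G].$$

**Lemma 4.** *The far vectors can be partitioned into groups $\mathcal G$, each with a number $\ell_{\mathcal G}\ge\Lambda^{-9}$ and a set $G_{\mathcal G}\subseteq A_0$, such that*

(a) *$G_{\mathcal G}\subseteq L(x)$ and $\ell_x(G_{\mathcal G})\ge\ell_{\mathcal G}$ for every $x\in\mathcal G$;*

(b) *$\sum_{\mathcal G}\exp(-\Lambda^{22}\ell_{\mathcal G})\le\frac12$.*

**Proof.** For $j\le J+1$ let $G_j(x)=\{a\in A_0:|\langle\varphi_x,b\rangle|>\eta_j\}$. By (9) this is a subset of $L(x)$. By (6) and (8), $\ell_x(G_j(x))\le d$.

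By (7) and (9), $E[\langle\varphi_x,b\rangle^2;G_1(x)]\ge1/(2d)$. Also $\langle\varphi_x,b\rangle^2\le2\langle K\varphi_x,a\rangle^2+2|r|^2$. Lemma 3 therefore gives $\ell_x(G_1(x))\ge2\Lambda^{-9}$.

It follows that $\ell_x(G_j(x))$ cannot double at each of $J$ successive steps. So there are $j\le J$ and a power of two $\ell\in[\Lambda^{-9},d]$ with

$$\ell_x(G_j(x))\ge\ell,\qquad\ell_x(G_{j+1}(x))\le4\ell.\tag{10}$$

Assign $x$ to one such class $(j,\ell)$. There are $O(\Lambda^2)$ classes. Fix one, and put $u=\Lambda^{18}\ell$.

*Claim. Let $\eta_j/(4d)\le\varrho\le1$. Any $\varrho/2$-separated set of vectors $\varphi_x$ from this class, lying in a ball of radius $\varrho$, has at most $2(e^2d)^u$ elements.*

Assume the claim for the moment. Starting with the unit ball and halving the radius $O(\Lambda^2)$ times, we partition the class into $\exp(O(\Lambda^{21}\ell))$ groups, on each of which $\varphi_x$ varies by at most $\eta_j/(2d)$. Give each group the number $\ell$ and the set $\bigcup_{x\in\mathcal G}G_j(x)$. On this set $|\langle\varphi_x,b\rangle|>\eta_j/2>1/D$ for every $x\in\mathcal G$. Thus (a) follows from (9) and (10), and (b) follows from the count.

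*Proof of the claim.* Suppose there is a larger set. Translate and dilate the ball to the unit ball, and apply Lemma 1 to the uniform distribution on the set. We obtain a random $x$ for which

$$\xi=(\varphi_x-E\varphi_x)/\varrho$$

is $u$-rigid and has no atom of mass above $\frac12$. By separation, its covariance satisfies $\frac1{16}\le\operatorname{tr}\Gamma\le1$.

Draw $a$ independently from $\nu$. For $a\in A_0$ put

$$z=\langle\xi,b\rangle,\qquad v(a)=b^t\Gamma b=E[z^2\mid a].$$

Write $F_x=G_{j+1}(x)$. We have $|z|\le2d$. By (7) and (9),

$$1/(17d)\le E[z^2;A_0]\le1/d .\tag{11}$$

We contradict the lower bound by estimating the parts of this expectation. Let $B$ be the set of $a\in A_0$ with $\Pr_x\{a\in F_x\}\ge\Lambda^{-6}$.

*The part $a\in B$.* Put $P=uK\Gamma K$. By (3), $P\preceq I$, $\operatorname{tr}P\le2u$, and $v(a)\le(2a^tPa+|r|^2)/u$. Lemma 3 and (10) give

$$E[v;B]\le\Lambda^6E[v;a\in F_x]=O\Big(\frac1{\Lambda d}+\frac{\Lambda^{14}\ell}{ud}\Big)=O\Big(\frac1{\Lambda d}\Big).$$

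*The part $a\notin B$, with $a\notin F_x$ or $z<0$.* Let $z_0(a)=-\langle E\varphi_x,b\rangle/\varrho$. When $a\notin F_x$ we have $|z-z_0|\le4d^{-9}$. Since $E[z\mid a]=0$, Cauchy–Schwarz gives

$$|z_0(a)|\le2\Lambda^{-3}\sqrt{v(a)}+O(d^{-9})\qquad(a\in A_0\setminus B).\tag{12}$$

Every $x$ is good, so $z\ge z_0$ except with probability $d^{-10}$. This part therefore contributes $O(\Lambda^{-6}/d)$.

*The remaining part.* Values $0\le z\le1/(10\sqrt d)$ contribute at most $1/(100d)$. The rest is covered by $O(\Lambda)$ events

$$\mathcal S=\{a\in F_x\setminus B,\ \lambda<z\le2\lambda\},\qquad\lambda\ge1/(10\sqrt d).$$

To contradict (11), it is enough to prove

$$\lambda^2\Pr\mathcal S=O(\Lambda^{-2}/d).\tag{13}$$

Put $\tau=\lambda/\Lambda^2$. Call a subset of $\mathcal S$ *negligible* if it satisfies the bound (13).

By (10), the subset where $|r|^2>u\tau^2$ has probability at most $4\ell/(du\tau^2)$. By Markov's inequality and the definition of $B$, the subset where $v(a)>\tau^2$ has probability at most $\Lambda^{-6}/(d\tau^2)$. Both are negligible. Let $A_1$ be the set of $a\in A_0\setminus B$ with $|r|^2\le u\tau^2$ and $v(a)\le\tau^2$.

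*Case 1*: $u\lambda^2>\Lambda^{16}$. On $A_1$ we have $|b|^2\le4+2|r|^2\le3u\tau^2$. So (3) gives $E[z^4;A_1]\le4\tau^2/d$, and (13) follows from Markov's inequality.

*Case 2*: $u\lambda^2\le\Lambda^{16}$. Choose a power of two $s$ with $\Lambda^{16}\le su\lambda^2<2\Lambda^{16}$. Then $1\le s\le d^2$ and $\Lambda^6/\sqrt{us}\le\tau$. Put

$$y=K\xi,\qquad\bar a=E[a\mid W_s],\qquad\alpha=a-\bar a,\qquad f=\langle y,\alpha\rangle .$$

The vector $y$ is $(u/2)$-rigid, $E\langle y,a\rangle^2\le2/d$, and

$$z=f+\langle y,\bar a\rangle+\langle\xi,r\rangle .$$

Let $w$ indicate the event $E[\langle y,a\rangle^2\mid x,W_s]\le\tau^2$. Let $w'$ indicate the event that $a\in A_1$ and $\alpha^tK\Gamma K\alpha\le\tau^2$. Three more subsets of $\mathcal S$ are negligible.

- The subset where $W_s$ exposes $L(x)$ has probability at most $4s\ell/d$, by (10).
- The subset where $w=0$ and $W_s$ does not expose $L(x)$ has probability at most $2\Lambda^{-8}/(d\tau^2)$, by conditioning on $(x,W_s)$.
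- The subset where $\alpha^tK\Gamma K\alpha>\tau^2$ has probability at most $2\Lambda^{-6}/(d\tau^2)$, by conditioning on $(a,W_s)$.

On the rest of $\mathcal S$ we have $ww'=1$. For all real $z$ and $f$,

$$z_+^3\le4f^3+16z_-^3+16|z-f|^3,$$

where $z_\pm=\max(\pm z,0)$. We multiply by $ww'$ and bound each expectation by $O(\tau/d)$.

- For $f^3$, apply Lemma 2 to $y$ and $\alpha$ conditionally on $W_s$. The quantity $V$ has mean at most $2/d$.
- For $z_-^3$, (12) gives $z_-\le\tau$ on $A_1$, outside an event of probability $d^{-10}$. Now use (11).
- When $w=1$ we have $|\langle y,\bar a\rangle|\le\tau$. Also $E\langle y,\bar a\rangle^2\le2/d$.
- For $a\in A_1$, (3) and Cauchy–Schwarz give $E[|\langle\xi,r\rangle|^3\mid a]\le2\tau\,r^t\Gamma r$. Since $r=b-Ka$, we have $E[r^t\Gamma r;A_0]\le6/d$.

Hence $\lambda^3\Pr\{\mathcal S,\ ww'=1\}=O(\tau/d)$. This gives (13) and proves the claim. □

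### 5.3. Finding a heavy tube

The two summands of $\ell_x$ are used differently. Groups for which the second is large are excluded by a short random sample. Groups for which the first is large use up part of the weight allowed by (6), and so cannot be chosen many times.

**Lemma 5.** *For every distribution on the good vectors, some tube has mass at least $\exp(-\Lambda^{33}\sqrt d)$.*

**Proof.** For each good $x_0$, fix the groups of Lemma 4. Say that a group is of *type I* if $d\,E[|r|^2;G_{\mathcal G}]\ge\ell_{\mathcal G}/2$, and of *type II* otherwise. Every $x$ in a group of type II has $d\,\omega_x(G_{\mathcal G})\ge\ell_{\mathcal G}/2$.

Let $M=\lceil\Lambda^{31}\sqrt d\rceil$. A sequence in $A^M$ *suits* $x_0$ if it avoids $L(x_0)$ and meets $G_{\mathcal G}$ for every type I group of $x_0$.

Draw the $M$ entries independently, with density proportional to $(|r|^2+1/d)1_{A_0}$ relative to $\nu$. By (8), this density is at most $d^4$, and a given set of type I is missed with probability at most $\exp(-\Lambda^{22}\ell_{\mathcal G})$. By Lemma 4(b), the sequence suits $x_0$ with probability at least $\frac12$. Thus the sequences that suit $x_0$ have $\nu^M$-measure at least $\frac12d^{-4M}$.

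By averaging, one sequence suits all members of a set $\mathcal C_0$ of mass at least $\frac12d^{-4M}$. If $x_0,x\in\mathcal C_0$, then $x$ is in no type I group of $x_0$. Otherwise the sequence would meet $G_{\mathcal G}\subseteq L(x)$.

Given $\mathcal C_i$, choose any $x_0\in\mathcal C_i$. If at least half of the mass of $\mathcal C_i$ is near for $x_0$, stop. Otherwise, by Lemma 4(b), some group $\mathcal G$ of $x_0$ holds at least a fraction $\exp(-\Lambda^{22}\ell_{\mathcal G})$ of that mass. This group is of type II. Set $\mathcal C_{i+1}=\mathcal C_i\cap\mathcal G$.

The sets $G_{\mathcal G}$ chosen in this way are disjoint, because the new one avoids $L(x_0)$ and the earlier ones lie inside it. All of them lie in $L(x)$ for each surviving $x$. By (6), the chosen numbers $\ell_{\mathcal G}$ sum to at most $8\sqrt d$. Hence the process stops, and the last tube has mass at least

$$\tfrac14\,d^{-4M}\exp(-8\Lambda^{22}\sqrt d)\ \ge\ \exp(-\Lambda^{33}\sqrt d).\qquad\square$$

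## 6. Eliminating pairs inside a tube

Throughout this section $\delta=\Lambda^{-10}$, and the underlying measure is an arbitrary product of finitely supported distributions.

**Lemma 6.** *Let $f$ be a matrix of rank at most $d$ with $|f|\le4D$. If $\Pr\{f<0\}$ is sufficiently small in terms of $d$, there is a kernel $\kappa$ with $\kappa\ge1$ on $\{f<0\}$ and*

$$E\kappa\le Ee^{-f_+/2}+O(\delta),\qquad\ln\operatorname{cost}(\kappa)=O(\Lambda^{14}\sqrt d).$$

**Proof.** Express each row in a basis of rows of maximum volume. The coefficients lie in $[-1,1]$. So the rows and the columns can each be divided into $N=N(d)$ classes such that $f$ varies by at most $\delta$ on every product of classes.

Set aside the classes of mass below $\delta/N$, and let $\kappa=1$ on their rows and columns. If $\Pr\{f<0\}<(\delta/N)^2$, then $g=f+\delta$ is nonnegative on the remaining rectangle $R_0$.

Let $Q=\lceil\log_2(5D)\rceil$, $\lambda_j=2^{j-Q}$ and $M=Q\sqrt d/\delta$. We maintain an active kernel $\kappa_j$ and a frozen kernel $\kappa_j'$, beginning with $\kappa_0=1_{R_0}$ and $\kappa_0'=0$. On $R_0$ they will satisfy

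$$\kappa_j\le e^{-(\lambda_j-\lambda_0)g},\qquad\kappa_j+\kappa_j'\ge(1-2e^{-M/2})^je^{-(\lambda_j-\lambda_0)g}.\tag{14}$$

Since $0\le\lambda_0g\le1$, the first inequality implies $E\kappa_j\le1$ and $E\kappa_jg^2\le2/\lambda_j^2$.

Write $\kappa_j=\sum c_R1_R$. On each $R$, the singular value decomposition gives $\lambda_jg=\langle\tilde x,\tilde a\rangle$ with

$$E_R|\tilde x|^2=E_R|\tilde a|^2\le\lambda_j\big((d+1)E_Rg^2\big)^{1/2}.$$

Move the rows with $|\tilde x|^2>M$ and the columns with $|\tilde a|^2>M$ to the frozen kernel. By Markov's inequality and Cauchy–Schwarz, this adds $O(\sqrt d/M)=O(\delta/Q)$ to its mean.

On the rest of $R$, take a standard Gaussian vector $Z$ and use the identity

$$e^{-\langle\tilde x,\tilde a\rangle}=E_Z\Big[e^{\langle Z,\tilde x\rangle-|\tilde x|^2/2}\cdot e^{-\langle Z,\tilde a\rangle-|\tilde a|^2/2}\Big].$$

Replace the first factor by zero if $\langle Z,\tilde x\rangle>3M$, and the second by zero if $-\langle Z,\tilde a\rangle>3M$. Weighting by the integrand shifts the mean of $Z$ to $\tilde x-\tilde a$. Each of these two inner products then has mean at most $2M$ and variance at most $M$. So the truncation loses at most a fraction $2e^{-M/2}$ of the expectation.

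The result is a kernel of cost at most $e^{6M}$. Substituting it for the unfrozen part of each $1_R$ defines $\kappa_{j+1}$ and preserves (14).

At the end, $\kappa_Q\le e^{-g/2}\le e^{-f_+/2}$ and $E\kappa_Q'=O(\delta)$. Where $f<0$ we have $g\le\delta$, so $\kappa_Q+\kappa_Q'\ge1-O(\delta)$. On $R_0$, let $\kappa$ be this sum multiplied by a suitable factor $1+O(\delta)$. The logarithm of the cost is $O(QM)=O(\Lambda^{14}\sqrt d)$. □

We also need the cutting lemma, with explicit dependence on the dimension (Meiser, 1993; see Ezra et al., 2020). *For every finitely supported distribution of affine functions on $\mathbb R^t$, the space can be partitioned into $(2t/\delta)^{O(t)}$ cells, on each of which the function has constant sign with probability at least $1-\delta$.* The cells are the relatively open faces of a triangulation of the arrangement of a random sample.

**Lemma 7.** *Suppose that the vectors $x$ lie in one tube and the vectors $a$ have unit length. Let $f=\langle x,a\rangle$. If $\Pr\{f\ge1\}\ge\Lambda^{-8}/2$ and $\Pr\{f<0\}$ is sufficiently small in terms of $d$, there is a kernel $\kappa$ with $\kappa\ge1$ on $\{f<0\}$ and*

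$$E\kappa\le1-\Lambda^{-8}/6,\qquad\ln\operatorname{cost}(\kappa)\le\Lambda^{15}\sqrt d .$$

**Proof.** Let $x'$ be the projection of $x$ onto the subspace of the tube, and let $f'=\langle x',a\rangle$. Then $|f-f'|\le2D$. Apply the cutting lemma to the functions $f'\pm2D$ of $x'$. There are $\exp(O(\Lambda^{10}\sqrt d))$ cells. For each cell, divide the vectors $a$ into four sets.

1. One of the two functions has nonconstant sign. Put $\kappa=1$. The total area is $O(\delta)$.
2. $f'<-2D$ throughout. Put $\kappa=1$. All these pairs are negative, so their total area is at most $\delta$.
3. $f'>2D$ throughout. Put $\kappa=0$. No such pair is negative.
4. $|f'|\le2D$ throughout. Use Lemma 6 if the density is small enough for it, and put $\kappa=1$ otherwise. By Markov's inequality the latter rectangles have total area at most $\delta$.

The cost is as stated, and $E\kappa\le Ee^{-f_+/2}+O(\delta)\le1-\Lambda^{-8}/6$. □

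## 7. The rectangle theorem and its exponent

**Proof of Theorem 1.** Since $p$ is small, the good vectors have mass at least $\frac34$. Apply Lemma 5 repeatedly to the good vectors not yet covered. This gives at most $4\exp(\Lambda^{33}\sqrt d)$ disjoint sets $C$, each in a tube, with total mass at least $\frac12$.

The terms with $s>\sqrt d$ contribute less than $2/\sqrt d$ to any weight, and there are at most $\Lambda$ other terms. By (6), there is therefore an $s\le\sqrt d$ such that

$$\Pr\Big\{x\in\bigcup C,\ W_s\text{ exposes }L^+(x)\Big\}\ge s/(\Lambda\sqrt d).$$

Fix this $s$. Let $S_{C,w}$ be the set of $x\in C$ for which $w$ exposes $L^+(x)$. Discard $(C,w)$ if this set is empty, if (5) fails, or if negative pairs have probability above $\sqrt p$ under $\mu(\cdot\mid S_{C,w})\times\nu_w$. The mass lost is at most $d^{-2}+\sqrt p$. So the remaining mass satisfies

$$q=\sum_{C,w}p_w\,\mu(S_{C,w})\ge s/(2\Lambda\sqrt d).$$

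For each remaining pair, Lemma 7 supplies a kernel $\kappa_{C,w}$ on $S_{C,w}\times\operatorname{supp}\nu_w$. Let $P_w(a)=p_w\nu_w(a)/\nu(a)$, and note that $\sum_wP_w=1$. Summing over the remaining pairs, define

$$\kappa'=1-\sum_{C,w}P_w(a)1_{S_{C,w}}(x),\qquad\kappa''=\sum_{C,w}P_w(a)\,\kappa_{C,w}(x,a).$$

Then $\kappa'+\kappa''\ge1$ on every negative pair. Also $E\kappa'=1-q$ and $E\kappa''\le(1-\Lambda^{-8}/6)q$.

We can write $\kappa'=\sum_wP_w(a)1\{x\notin\bigcup_CS_{C,w}\}$. The indices violating (5) together contribute a function of $a$ bounded by one. So by (5),

$$\operatorname{cost}(\kappa')\le1+d^2(e^2d)^s\le d^{4s},\qquad\operatorname{cost}(\kappa'')\le\exp(\Lambda^{34}\sqrt d).$$

Now apply (2), using $q\ge1/d$ and $\beta\le2d^{-1/2}\Lambda^{-50}$:

$$E_\pi\kappa'\le1-q+O(\beta s\Lambda)\le1-q+O(\Lambda^{-48})\,q,$$

$$E_\pi\kappa''\le\big(1+O(\Lambda^{-16})\big)\big(1-\Lambda^{-8}/6\big)\,q .$$

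The sum is less than one. This is impossible, because $\pi$ is supported on negative pairs. □

Chan and Har-Peled (2023) bound the number of incidences between $N$ points and $N$ halfspaces in $\mathbb R^d$, $d>3$, by $O(N^{2-2/(\lfloor d/2\rfloor+1)})$ when a fixed complete bipartite graph is excluded. Theorem 1 determines the true saving up to logarithmic factors.

**Theorem 2.** *Fix $d$ and $r$. If the incidence graph of $N$ points and $N$ halfspaces in $\mathbb R^d$ contains no $K_{r,r}$, then it has $O(N^{2-\beta(d+1)})$ edges. There is an absolute constant $C$ such that, for large $d$, neither this statement (for all $r$) nor Theorem 1 holds with $\beta$ replaced by $C/\sqrt d$.*

**Proof.** Move the closed halfspaces slightly so that they can be taken open, and homogenize. The incidences become the negative pairs in $\mathbb R^{d+1}$. Let there be $I>0$ of them, and take $\mu,\nu,\pi$ uniform. Theorem 1 gives a rectangle of density at least $p$ with

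$$|R|^{1-\beta}\le\pi(R)\le N^2|R|/I .$$

By the Kővári–Sós–Turán theorem, a $K_{r,r}$-free rectangle of density at least $p$ has a side of bounded size. Hence $|R|=O(1/N)$, and $I\le N^2|R|^\beta=O(N^{2-\beta})$.

For the second statement, Brass and Knauer (2003) construct $N$ points and $N$ hyperplanes in $\mathbb R^t$ with $N^{2-O(1/t)}$ incidences and no $K_{r,r}$, where $r$ depends only on $t$. For small $\epsilon$, a point $x$ lies on the hyperplane $g=0$ exactly when $g(x)^2<\epsilon$. This is a halfspace condition on the $t(t+3)/2$ nonconstant monomials of degree at most two. Take $t$ of order $\sqrt d$. □

## 8. The pricing algorithm

From now on the dimension is fixed, constants may depend on it, and $\beta=\beta(d)$. Given a list $X$ of $k$ vectors in $\mathbb R^d$, a *pricing query* supplies a vector $a$. The answer is an $x\in X$ with $\langle x,a\rangle<0$, or the statement that none exists.

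**Lemma 8.** *In time $O(k)$ one can compute:*

- *a sublist $Y\subseteq X$, and a set $A$ generating the cone $\{a:\langle y,a\rangle\ge0\text{ for all }y\in Y\}$;*
- *sublists $S_1,\dots,S_N\subseteq X$, and positive shares $s_1,\dots,s_N$ with sum at most $\frac12$;*
- *for each $a\in A$, an index set $I(a)$ such that every $x$ with $\langle x,a\rangle<0$ lies in some $S_i$ with $i\in I(a)$, and*

$$\sum_{i\in I(a)}|S_i|\,s_i^{-\beta/2}\le k/d.\tag{15}$$

*Here $|Y|$, $|A|$ and $N$ are $O(1)$.*

**Proof.** Let $\rho>0$ be a small constant. Compute a $\rho$-net $Y$ for halfspaces, that is, a sublist meeting every open halfspace that contains more than $\rho k$ members of $X$. A net of size $\rho^{-O(1)}$ can be found deterministically in linear time (Chazelle and Matoušek, 1996).

The cone has a generating set $A$ of size $\rho^{-O(1)}$. Each generator is negative on at most $\rho k$ members of $X$. Merge the members of $X$ that have the same signs on $A$. This leaves $\rho^{-O(1)}$ representatives, which we weight by their frequencies. Let $\nu$ be uniform on $A$.

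Cover the negative pairs greedily. At each step let $\pi$ be uniform on the uncovered pairs, and find a maximizing rectangle $R_i=S_i\times T_i$ by enumeration. It covers at least a fraction $|R_i|^{1-\beta}$ of those pairs. Therefore $\sum|R_i|^{1-\beta}=O(\ln(1/\rho))$. By Theorem 1, $|R_i|\le\rho/p$. With $s_i=|R_i|$ we get

$$E_{a\sim\nu}\sum_{i:\,a\in T_i}\mu(S_i)s_i^{-\beta/2}=\sum_i|R_i|^{1-\beta/2}\le\zeta,\qquad\zeta=O\big(\rho^{\beta/2}\ln(1/\rho)\big).$$

In particular $\sum s_i\le\zeta$.

Compute the powers $s_i^{-\beta/2}$ within a factor of two, which takes $O(\log k)$ operations. This identifies at least half of the generators for which the inner sum is $O(\zeta)$. Give them the sets $I(a)=\{i:a\in T_i\}$, and repeat the construction with the other generators. There are $O(\ln(1/\rho))$ rounds. For small enough $\rho$, the shares sum to at most $\frac12$ and (15) holds. □

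The preprocessing builds a tree from the list $X$ and a budget $B$.

**Alg1($X$, $B$)**

1. If $B\le1$, store $X$ in a leaf and stop.
2. Compute and store the objects of Lemma 8.
3. For each $i$, create a child by calling Alg1($S_i$, $s_iB$).

A query $a$ is answered by calling the following procedure at the root.

**Alg2(node, $a$)**

1. At a leaf, test all stored vectors and return.
2. Test the vectors in $Y$. If one is negative on $a$, report it and stop.
3. Write $a$ as a nonnegative combination of at most $d$ generators $a_1,a_2,\dots\in A$.
4. Call Alg2 at each child whose index lies in $\bigcup_jI(a_j)$.

**Theorem 3.** *Fix $d$ and $0<\theta\le\frac12$. For any $k$ real vectors, Alg1($X,k^\theta$) takes time $O(k^{1+\theta})$, and Alg2 answers each pricing query in time $O(k^{1-\theta\beta(d)/2})$. Both are deterministic.*

**Proof.** Step 3 is possible by Carathéodory's theorem, and takes constant time. If $\langle x,a\rangle<0$, then $\langle x,a_j\rangle<0$ for some $j$, so $x$ belongs to a visited child. This proves correctness.

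Let $B=k^\theta$. The budgets at depth $j$ sum to at most $2^{-j}B$, and each internal node has budget above one. So the tree has $O(B)$ nodes, and building it takes time $O(kB)$.

Give each node the value (list size)·(budget)$^{-\beta/2}$. By (15), the values of the visited children sum to at most the value of their parent. At a leaf the value is at least the list size. A query therefore scans at most $kB^{-\beta/2}$ vectors in leaves. It spends $O(B)=O(kB^{-\beta/2})$ time elsewhere. □

## 9. Multiple-cost-row programs and concave minimization

We return to the notation of Section 1. To pass from pricing to optimization we use Chan's method for implicit linear programs (Chan, Har-Peled and Jones, 2022, Theorem 4.5), in the following form.

*Consider a linear program in fixed dimension whose constraints are described by an input of size $k$. Suppose that an input of size $k'$ can be split into two inputs of size at most $\lceil k'/2\rceil$ that together describe the same constraints. Suppose that splitting, and testing a point against all these constraints, take time $O(k'^{\,\sigma})$ for a fixed $\sigma>0$, and that inputs of constant size are explicit. Then an optimal basis can be found in expected time $O(k^\sigma)$.*

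**Theorem 4.** *Fix $m$, $n$ and $0<\theta\le\frac12$, and let $\beta=\beta(m+1)$. After $O(k^{1+\theta})$ preprocessing of the real data $A_1,A_2,b,h$, each instance of MCR can be solved exactly, or shown infeasible, in expected time $O(k^{1-\theta\beta/2})$. The instances may be chosen adaptively.*

**Proof.** The dual of MCR has a fixed number of variables. Apart from $O(1)$ constraints, it has one constraint

$$h_j+\langle A_{2,j},v\rangle\ge0$$

for each column $A_{2,j}$, where $v\in\mathbb R^m$ holds the row multipliers. These constraints do not depend on $\bar c,\underline x,\bar x$. Testing them is the pricing query $(v,1)$ on the vectors $(A_{2,j},h_j)\in\mathbb R^{m+1}$.

Place the columns at the leaves of a balanced binary tree, and apply Theorem 3 at every node. The total time is $O(k^{1+\theta})$. Take as an input a node together with the $O(1)$ additional constraints. As usual, a symbolic bounding box keeps the subproblems bounded and detects an unbounded dual. The cited method then finds an optimal dual basis in the stated time.

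An unbounded dual means that MCR is infeasible. Otherwise, by duality, we may set all $y_j$ outside the basis to zero and solve the remaining primal program, which has constant size. □

The stored structure is never modified by a query. The $2n$ programs in a minor iteration of the algorithm of Phillips and Rosen can therefore use it simultaneously.

Following Phillips and Rosen, call a solution of SQ *$\varepsilon$-approximate* if its error is at most $\varepsilon\Delta\varphi$. Their scale factor satisfies $\Delta\varphi\ge\frac18\sum\lambda_iw_i^2$, where $w_i=\max_\Omega x_i$.

**Corollary.** *Let $m$, $n$ and $0<\theta\le\frac12$ be fixed, and let the data be real.*

(a) *For $0<\varepsilon\le1$, an $\varepsilon$-approximate solution of SQ can be found in expected time*

$$O\big(k^{1+\theta}+\varepsilon^{-n/2}k^{1-\theta\beta(m+1)/2}\big).$$

(b) *A farthest pair, or a bichromatic closest pair, among $k$ points of $\mathbb R^n$ can be found exactly in expected time $O(k^{2-\beta(n+2)/4})$.*

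**Proof.** (a) Compute the $w_i$ in time $O(k)$. Divide each interval $[0,w_i]$ into $\lceil\varepsilon^{-1/2}\rceil$ equal parts. On each resulting box, the sum of the secants underestimates the concave part by at most $\frac\varepsilon8\sum\lambda_iw_i^2$. Solve one instance of MCR per box and keep the best solution.

(b) For a given point $q$, the least $t$ satisfying $t\ge|p|^2-2\langle p,q\rangle$ for all data points $p$ identifies a point farthest from $q$. This is a linear program in one variable, whose constraints are tested by pricing the vectors $(1,p,|p|^2)\in\mathbb R^{n+2}$. Solve it for every $q$ as in Theorem 4, with $\theta=\frac12$. For closest pairs, reverse the inequality, maximize $t$, and let $p$ and $q$ range over the two colors. □

## 10. Conclusions

With a fixed number $m$ of constraints and a fixed number of nonlinear variables, linear programs that share their linear columns admit a saving of order $1/(\sqrt m\,\ln^{50}m)$ in the exponent of $k$, for arbitrary real data. Earlier methods save an amount of order $1/m$. Theorem 2 shows that the square root is the correct order, up to logarithmic factors, for the underlying incidence problem. It is not a lower bound for all algorithms. We have made no attempt to reduce the power of the logarithm, and it remains open whether the classical exponents can be improved when $m$ is moderate.
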